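# Lower Bounds for Quantum Set Intersection and Associative Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove lower bounds for quantum associative memories that encode $m$ patterns of $n$ bits in $S$ cells and answer a cue with $t$ accesses in superposition. The encoding is arbitrary, and a cell may be as large as a small power of $m$. For worst-case patterns the cells may hold any entangled state. At polynomial size, intersecting the memory with a set of $k\le m^{1/5}$ patterns takes $\Theta(\sqrt k)$ accesses. This square root does not carry over to pattern completion and correction, which require $S\ge 2^{\Omega(n/t)}/2$ whenever $m\ge 2^{n^{\Omega(1)}}$, as they do classically. For random patterns under constant noise, stored in classical cells, recall with $t=o(\log m)$ quantum accesses requires $m^{1+\Omega(1/t)}$ bits.

## I. INTRODUCTION

An associative memory holds a set $M$ of $m$ patterns from $\{0,1\}^n$ and identifies a stored pattern from a cue in which some bits are missing or wrong. Its merit is measured by its capacity, its size and its retrieval time.

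The classical designs trade these against each other. Hopfield networks are small but hold few patterns [Hop82]. A list of the patterns is compact but must be scanned. A table of all answers is fast but has exponentially many entries. Lower bounds in the cell-probe model show that a trade-off of this kind is unavoidable, however the patterns are encoded [BR02, AIP06, PTW10, Pat11].

Quantum memories were proposed as a way out. Some hold the patterns in a quantum state [VM00, Tru01]. Salman, Even and Baram [SEB] hold them in a phase operator $I_M$ and treat retrieval as the intersection of $M$ with the set of patterns compatible with the cue. Lower bounds for Grover search limit that particular operator. They do not limit a memory that prepares an index or an entangled code in advance.

In this paper we prove bounds that allow such preparation. For a memory with $S$ cells of $w$ qubits that answers with $t$ accesses, and for $w$ up to a small power of $m$, we show the following.

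1. With $S$ polynomial in $m$, intersection with a set of $k\le m^{1/5}$ patterns requires $t=\Omega(\sqrt k)$. Grover search is therefore optimal among all encodings (Theorem 1).
2. Completion and correction require $t\log 2S=\Omega(n)$ when $m\ge2^{n^{\epsilon}}$ for a fixed $\epsilon>0$. For constant $t$ the optimal size is thus $2^{\Theta(n)}$ (Theorem 2).
3. Correction up to a factor $1+\eta$ in the distance requires $t\log 2S=\Omega(\eta^{-2+\epsilon}\log m)$, for small fixed $\eta$ and $n\ge\eta^{-2}\log m$. One classical access and size $m^{O(\eta^{-2})}$ suffice (Theorem 3).
4. If the cells are classical, recall of random patterns under constant noise with $t=o(\log m)$ accesses requires $Sw\ge m^{1+\Omega(1/t)}$ (Theorem 4).

Classically, the second and third statements follow from the hardness of set intersection [AIP06, Pat11]. That route loses a square root in the quantum setting, and the theorems show that the loss can be avoided.

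### A. The Memory Model

An *$(S,w,t)$-memory* assigns to each stored set $M$ a density matrix $\rho_M$ on $S$ cells of $w$ qubits each. For each cue it has a retrieval algorithm with a workspace of any size, which includes an address register. The algorithm alternates unitaries on the workspace with $t\ge1$ *calls*

$$\sum_{c=1}^{S}|c\rangle\langle c|\otimes V_c ,\tag{1}$$

where $V_c$ is a unitary on cell $c$ and the rest of the workspace. It then measures an output register.

All these unitaries may depend on the cue and on the step, but not on $M$. Only calls are counted. Storage and retrieval may share a random string, and retrieval may destroy the memory.

In a *table memory*, $\rho_M$ is a classical table $T=(T_1,\dots,T_S)$ and $V_c$ uses cell $c$ only as a control. This includes the general quantum cell-probe model [SV01]. The operator $I_M$ is the case $S=2^n$, $w=1$.

We consider four decision problems.

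- *Intersection.* The cue is a set $K$ of $k$ patterns. Decide whether $K\cap M\neq\emptyset$.
- *Completion.* The cue lies in $\{0,1,?\}^n$. Decide whether a stored pattern agrees with all its known bits.
- *Correction.* The cue is a string and a radius $\Delta$. Decide whether a stored pattern is within Hamming distance $\Delta$.
- *$\eta$-approximate correction.* This is correction, except that either answer is allowed when the least distance lies in $(\Delta,(1+\eta)\Delta]$.

A memory solves a problem with capacity $m$ if it errs with probability at most $1/3$ for every cue and every $M$ with $|M|\le m$. Logarithms are in base 2.

### B. Polynomials and Fourier Coefficients

For $g:\{0,1\}^k\to\{0,1\}$, let $\widetilde{\deg}\,g$ be the least degree of a real polynomial that is within $2/5$ of $g$ at every point. The more usual constant $1/3$ changes this by at most a constant factor. We use three known results.

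**Fact 1** [NS94]. The OR of $k$ bits has $\widetilde{\deg}=\Omega(\sqrt k)$.

**Fact 2** [She22]. For every $\epsilon>0$ there are a constant $\omega$ and DNF formulas $g_k$ on $k$ variables, with at most $\omega$ literals per term, such that $\widetilde{\deg}\,g_k=\Omega(k^{1-\epsilon})$.

**Fact 3** [BRW08]. Let $\sigma_z$, $z\in\{0,1\}^N$, be density matrices on $b\ge1$ qubits. For $J\subseteq[N]$ let $\hat\sigma(J)=\mathbb E_z(-1)^{\sum_{i\in J}z_i}\sigma_z$. Then $\sum_J\lambda^{|J|}\|\hat\sigma(J)\|_1^2\le2^{2\lambda b}$ for all $0\le\lambda\le1$, where $\|\cdot\|_1$ is the trace norm.

Taking $\lambda=1/b$ gives

$$\sum_{|J|=j}\|\hat\sigma(J)\|_1^2\le4b^j.\tag{2}$$

## II. ANALYZING RETRIEVAL WITH ERASED CELLS

One call can address all $S$ cells. Nevertheless, the outcome of a retrieval is determined by its behavior when almost all cells are erased.

Let $P(z;y)$ be a real function of data $z$ and a cue $y$. We say that $P$ has a *$(\Lambda,b)$-expansion* if

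$$P(z;y)=\sum_i\lambda_i\operatorname{tr}\big(E^i_y\,\sigma^i_z\big),\qquad\sum_i|\lambda_i|\le\Lambda,\tag{3}$$

where the $\sigma_z^i$ are density matrices on $b$ qubits, $0\le E^i_y\le I$, and the real numbers $\lambda_i$ depend on neither $z$ nor $y$. Averages of such expressions over a random string are also allowed.

**Lemma 1.** *The acceptance probability of an $(S,w,t)$-memory has a $\big((2S)^{2t},\,2tw\big)$-expansion.*

**Proof of Lemma 1.** Fix the shared random string and put $D=2t$. If $S\le D$, one term suffices. Assume $S>D$.

Expanding every call by Eq. 1 writes the algorithm as a sum of operators that each touch at most $t$ cells. Hence the acceptance probability is $\operatorname{tr}(H\rho)$, where $0\le H\le I$ and $H=\sum_{|C|\le D}H_C$, with $H_C$ acting only on the cells in $C$.

For $R\subseteq[S]$, let $\rho^R$ be obtained from $\rho$ by resetting the cells outside $R$ to $|0\rangle$. The number $\operatorname{tr}(H_C\rho^R)$ depends on $R$ only through $R\cap C$. So $\operatorname{tr}(H\rho^R)$ is a multilinear polynomial of degree at most $D$ in the indicator variables of $R$.

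Over a uniformly random $R$ of size $j$, a monomial of degree $i$ has mean $\binom ji/\binom Si$. Therefore

$$\phi(j)=\mathbb E_{|R|=j}\operatorname{tr}(H\rho^R)$$

is a polynomial in $j$ of degree at most $D$. Lagrange interpolation at $0,\dots,D$ yields

$$\operatorname{tr}(H\rho)=\phi(S)=\sum_{j=0}^{D}\lambda_j\phi(j),\qquad|\lambda_j|\le\frac{S^D}{j!\,(D-j)!}.\tag{4}$$

The $\lambda_j$ depend only on $S$ and $D$, and their absolute values sum to at most $(2S)^D$. Each $\operatorname{tr}(H\rho^R)$ in Eq. 4 is the acceptance probability of a measurement on the at most $Dw$ qubits in $R$. $\square$

## III. A LOWER BOUND FOR POINTER PROBLEMS

All our worst-case instances come from one construction. The data are a table $z\in\{0,1\}^{[k]\times[B]}$. The cue consists of pointers $x\in[B]^k$ and a mask $u\in\{0,1\}^k$. The required answer is

$$g(z_x\oplus u),\qquad z_x=(z_{1,x_1},\dots,z_{k,x_k}).\tag{5}$$

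We will need pointers that are generated from far fewer than $k\log B$ bits. Call a distribution of $x$ *$(G,r)$-spread* if, for every $A\subseteq[k]$ with $|A|\le r$, each value of $(x_i)_{i\in A}$ has probability at most $G^{-|A|}$. The uniform distribution is $(B,k)$-spread.

**Lemma 2.** *Let $d=\widetilde{\deg}\,g\ge1$ and let $x$ be $(G,r)$-spread. Suppose that $P(z;x,u)$ has a $(\Lambda,b)$-expansion and is within $0.35$ of $g(z_x\oplus u)$ for all $z$, all $u$ and all $x$ in the support. If $L=G/(4bk^2)\ge1$, then*

$$80\Lambda\ge\min\big\{L^{d/2},\;2^{-k}L^{r/2}\big\}.\tag{6}$$

*The second term may be omitted when $r\ge k$.*

**Proof of Lemma 2.** By linear programming duality there is a function $\psi:\{0,1\}^k\to\mathbb R$, orthogonal to all polynomials of degree below $d$, with $\sum_v|\psi(v)|=1$ and $\sum_v\psi(v)g(v)>2/5$. In particular,

$$\psi(v)=2^{-k}\sum_{|A|\ge d}\psi_A\,(-1)^{\sum_{i\in A}v_i},\qquad|\psi_A|\le1.\tag{7}$$

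For uniformly random $z$, define the linear functional

$$\Phi(P)=\mathbb E_{z,x}\sum_u\psi(z_x\oplus u)\,P(z;x,u).$$

The accuracy of $P$ gives $\Phi(P)\ge2/5-0.35=1/20$.

Now consider one term $Q(z;x,u)=\operatorname{tr}(E_{x,u}\sigma_z)$ of the expansion. Let $J(A,x)=\{(i,x_i):i\in A\}$. Substituting Eq. 7 and averaging over $z$,

$$|\Phi(Q)|=\Big|\mathbb E_x\,2^{-k}\sum_u\sum_{|A|\ge d}\psi_A(-1)^{\sum_{i\in A}u_i}\operatorname{tr}\big(E_{x,u}\,\hat\sigma(J(A,x))\big)\Big|\le\sum_{|A|\ge d}\mathbb E_x\|\hat\sigma(J(A,x))\|_1.\tag{8}$$

Put $\tau=\sqrt{b/G}=1/(2k\sqrt L)$. We claim that

$$\mathbb E_x\|\hat\sigma(J(A,x))\|_1\le2\tau^{\min(|A|,r)}.\tag{9}$$

If $|A|\le r$, every set of size $|A|$ equals $J(A,x)$ with probability at most $G^{-|A|}$. By Eq. 2, the mean square of the norm is at most $4(b/G)^{|A|}$, which proves Eq. 9.

If $|A|>r$, choose $A_0\subset A$ of size $r$. Let $z'$ denote the rows of $z$ outside $A_0$, and let $\sigma^{z'}$ be $\sigma$ with those rows fixed. The triangle inequality gives

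$$\|\hat\sigma(J(A,x))\|_1\le\mathbb E_{z'}\big\|\widehat{\sigma^{z'}}(J(A_0,x))\big\|_1 ,$$

and the first case applies to each $\sigma^{z'}$.

There are at most $k^j$ sets $A$ of size $j$, and at most $2^k$ of size above $r$. Eq. 8 and Eq. 9 therefore give

$$|\Phi(Q)|\le2\sum_{j\ge d}(k\tau)^j+2^{k+1}\tau^r\le2L^{-d/2}+2^{k+1}L^{-r/2},$$

where the last term is absent if $r\ge k$. Multiplying this bound by $\Lambda$ gives an upper bound on $\Phi(P)\ge1/20$, which proves Eq. 6. $\square$

By Lemma 1, an $(S,w,t)$-memory that computes Eq. 5 with error at most $0.35$ satisfies

$$2t\log2S\ge\min\Big\{\frac d2\log L,\;\frac r2\log L-k\Big\}-7,\qquad L=\frac{G}{8twk^2},\tag{10}$$

provided that $L\ge1$. Again the second term is omitted for uniform pointers.

## IV. ANALYSIS OF QUANTUM SET INTERSECTION

Grover search over $K$ decides intersection with $O(\sqrt k)$ membership tests [Gro96]. With perfect hashing, each test takes $O(1)$ calls to $O(m)$ cells of $O(n)$ bits [FKS84]. The next theorem shows that no encoding of polynomial size does better.

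**Theorem 1.** *Fix $\epsilon>0$. Let $m\le2^{n-1}$ be sufficiently large, and let $k^4w\le m^{1-\epsilon}$. Every $(S,w,t)$-memory that solves intersection with capacity $m$ has*

$$t=\Omega\Big(\sqrt k\,\min\Big\{1,\frac{\log m}{\log2S}\Big\}\Big).\tag{11}$$

*In particular, $t=\Omega(\sqrt k)$ when $S\le m^{O(1)}$.*

**Proof of Theorem 1.** We may assume $t\le k$. Let $B=\lfloor m/k\rfloor$, and identify $[k]\times[B]\times\{0,1\}$ with a subset of $\{0,1\}^n$. Set

$$M=\{(i,j,1\oplus z_{i,j}):i\in[k],\,j\in[B]\},\qquad K=\{(i,x_i,u_i):i\in[k]\}.$$

Then $|M|\le m$, and the sets intersect exactly when $\mathrm{OR}(z_x\oplus u)=1$.

Apply Eq. 10 with uniform pointers. Here $L\ge m/(16k^4w)\ge m^\epsilon/16$, and $d=\Omega(\sqrt k)$ by Fact 1. Hence $t\log2S=\Omega(\sqrt k\log m)$. $\square$

The same proof applies when the holder of $M$ may compute freely.

**Observation 1.** *Let $m\le2^{n-1}$ be large. Suppose that a quantum protocol without prior entanglement decides intersection, with $a$ qubits sent by the holder of $K$ and $b$ qubits sent by the holder of $M$. If $k^3(a+b)\le m^{1-\epsilon}$ for a fixed $\epsilon>0$, then $a=\Omega(\sqrt k\log m)$.*

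To see this, let the holder of $M$ run his whole side of the protocol, using halves of $a$ EPR pairs in place of the incoming qubits. He hands over the other halves and his $b$ outgoing qubits. The holder of $K$ runs her side. Instead of sending a qubit, she tests whether it forms an EPR pair with the corresponding half.

All the tests succeed with probability $4^{-a}$, and in that case the protocol is reproduced. This is a $(4^a,a+b)$-expansion, so Lemma 2 applies with $L\ge m^\epsilon/8$. For $n=O(\log m)$ the bound is attained by [BCW98].

## V. QUANTUM ASSOCIATIVE MEMORY

### A. Pattern Completion and Correction

To obtain a bound linear in $n$ we make two changes. We replace OR by the formulas of Fact 2. We also read all the pointers from one shared string, so that their total length can greatly exceed the length of the cue.

**Theorem 2.** *For every $\epsilon>0$ there is $\gamma>0$ such that the following holds for large $n$. Let $m\le2^n$ and $n,w\le m^\gamma$. Every $(S,w,t)$-memory that solves completion, or correction, with capacity $m$ has*

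$$t\log2S\ge\gamma\min\{n,\;n^{1-\epsilon}\log m\}.\tag{12}$$

*In particular, $2S\ge2^{\gamma n/t}$ when $m\ge2^{n^\epsilon}$.*

**Proof of Theorem 2.** We may assume $t\le n$. Take $\omega$ from Fact 2, and set

$$k=\Big\lfloor\frac n{8192}\Big\rfloor,\quad\nu=\Big\lfloor\frac n4\Big\rfloor,\quad\ell=\Big\lfloor\frac{\log m}{1024\,\omega}\Big\rfloor,\quad r=\Big\lfloor\frac{\nu}{64\ell}\Big\rfloor,\quad B=2^\ell .$$

Since $\ell\le n/1024$, we have $r\ell\ge n/512$ for large $n$. If $\gamma$ is small enough, then also

$$8twk^2\le8m^{4\gamma}\le2^{\ell/4}.\tag{13}$$

*The pointers.* Choose $k$ sequences $I_1,\dots,I_k$, each of $\ell$ independent uniform elements of $[\nu]$. Fix $A\subseteq[k]$ of size $j\le r$, and reveal the $j\ell$ entries of its sequences one at a time. Each entry repeats an earlier one with conditional probability at most $j\ell/\nu\le1/64$. More than half of the entries are therefore repetitions with probability at most

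$$2^{j\ell}\,64^{-j\ell/2}=4^{-j\ell}.$$

By Eq. 13, $\sum_{j\ge1}k^j4^{-j\ell}<1$. So we can fix sequences such that any $j\le r$ of them contain at least $j\ell/2$ distinct elements.

For $h\in\{0,1\}^\nu$, let $x_i\in\{0,1\}^\ell$ consist of the bits of $h$ at the positions $I_i$. When $h$ is uniform, $x$ is $(2^{\ell/2},r)$-spread.

*The formula.* Fix $z$ and regard $g_k(z_x\oplus u)$ as a function of the $\nu+k\le n/3$ variables $(h,u)$. The formula $g_k$ has at most $(2k+1)^\omega$ terms. For each term, list the at most $B^\omega$ values of the pointers it involves. Each value determines the bits of $u$ that satisfy the term.

After dropping inconsistent choices, we obtain a DNF formula in $(h,u)$ with at most

$$\big((2k+1)B\big)^\omega\le2^{2\ell\omega}\le m$$

terms. We store one pattern for each term.

*Completion.* Use one position for each of the $2(\nu+k)$ literals. A stored pattern has 1 at the literals of its term and 0 elsewhere. The cue has "?" at the literals that are true under $(h,u)$ and 0 at the others. A pattern completes the cue exactly when its term is satisfied.

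*Correction.* Use three positions for each variable. The cue writes the values 0 and 1 as 000 and 110. A pattern writes 001 if its term requires the value 0, writes 111 if it requires 1, and writes 010 if the variable is absent. A variable contributes distance 3 if it violates the term, and distance 1 otherwise. So a pattern is within distance $\nu+k$ of the cue exactly when its term is satisfied.

In both cases we pad with zeros to length $n$. The memory then computes Eq. 5, and $L\ge2^{\ell/4}$ by Eq. 13. Eq. 10 gives

$$2t\log2S\ge\min\Big\{\frac{d\ell}8,\;\frac{r\ell}8-k\Big\}-7\ge\min\Big\{\frac{d\ell}8,\;\frac n{8192}\Big\}-7 .$$

Since $d=\Omega(n^{1-\epsilon})$, this proves Eq. 12. $\square$

### B. Approximate Correction

With shared randomness, a classical memory of size $m^{O(\eta^{-2})}$ solves $\eta$-approximate correction for a fixed radius with one access [KOR00]. The factor $\eta^{-2}$ comes from estimating distances by sampling, so one might expect quantum estimation to lower it to $\eta^{-1}$. The next theorem excludes this.

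**Theorem 3.** *For every $\epsilon>0$ there is $\gamma>0$ such that the following holds for large $m$. Let $m^{-\gamma}\le\eta\le\gamma$, $w\le m^\gamma$ and $n\ge\eta^{-2}\log m$. There is a radius for which every $(S,w,t)$-memory that solves $\eta$-approximate correction with capacity $m$ has*

$$t\log2S\ge\gamma\,\eta^{-2+\epsilon}\log m.\tag{14}$$

**Proof of Theorem 3.** Apply Fact 2 with $\epsilon/2$, and set

$$k=\Big\lfloor\frac1{9\pi^2\omega\eta^2}\Big\rfloor,\qquad B=\big\lfloor m^{1/(2\omega)}\big\rfloor .$$

For small $\gamma$ we have $\omega\le k\le B/2$. By splitting short terms, we may assume that every term of $g_k$ has exactly $\omega$ variables.

We first work in a real space with orthonormal basis $e_{i,j,v}$, where $i\in[k]$, $j\in[B]$ and $v\in\{0,1\}$. The cue is the unit vector $k^{-1/2}\sum_ie_{i,x_i,u_i}$. For every term, requiring values $(v_i)_{i\in A}$, and every choice of $(j_i)_{i\in A}$, we store the unit vector

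$$\omega^{-1/2}\sum_{i\in A}e_{i,\,j_i,\,v_i\oplus z_{i,j_i}} .$$

There are at most $(2kB)^\omega\le m$ such vectors. If $g_k(z_x\oplus u)=1$, one of them has inner product $\omega/\sqrt{k\omega}$ with the cue. Otherwise all inner products are at most $(\omega-1)/\sqrt{k\omega}$.

Map each vector to the signs of its inner products with $n$ shared independent Gaussian vectors. Unit vectors with inner product $s$ then differ in each bit independently with probability $\arccos(s)/\pi$ [Cha02]. Let $p=\arccos(\sqrt{\omega/k})/\pi\le1/2$. In the first case some stored pattern has disagreement probability $p$. In the second case, since $|\arccos'|\ge1$, all of them have disagreement probability at least

$$p+\frac1{\pi\sqrt{k\omega}}\ge p+3\eta .$$

By Hoeffding's inequality, all distances to the cue are within $\eta n$ of their means, except with probability $2me^{-2\eta^2n}\le1/100$. Take $\Delta=(p+\eta)n$. Since $(1+\eta)\Delta<(p+2\eta)n$, the memory computes Eq. 5 with error at most $1/3+1/100<0.35$.

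We may assume $t\le\eta^{-2}\log m$. For small $\gamma$, uniform pointers then give $L\ge\sqrt B$, and Eq. 10 yields $2t\log2S\ge\frac d4\log B-7$. Since $d=\Omega(\eta^{-2+\epsilon})$, this proves Eq. 14. $\square$

## VI. ANALYSIS OF MEMORIES WITH RANDOM PATTERNS

The capacity of an associative memory is usually measured on random patterns. The instances above are highly structured, so this setting needs a different argument.

Let $x^1,\dots,x^m$ be independent uniform patterns, and fix $0<\delta<1/2$. A cue $y$ is formed from a pattern either by erasing each bit independently with probability $\delta$ (completion), or by flipping each bit independently with probability $\delta$ (correction).

We say that a memory *recalls* if, on a cue formed from $x^j$, it outputs $x^j$ with probability at least $2/3$. The probability is over the patterns, a uniform index $j$, the noise and the memory's own randomness.

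**Theorem 4.** *For every $\delta$ there is $\gamma>0$ such that the following holds for large $m\le2^n$ and for either kind of noise. If an $(S,w,t)$ table memory with $w\le m^{1/4}$ and $t\le\gamma\log m$ recalls $m$ random patterns, then*

$$Sw\ge m^{1+\gamma/t}.\tag{15}$$

We will show that a small sample of the cells suffices to tell stored patterns from fresh ones. Any such sample must hold $\Omega(m\log m)$ bits.

### A. The Effect of Noise

Let $x$ be uniform and let $y$ be its cue. For a function $f$ of the cue, write $(\mathcal Nf)(x)=\mathbb E[f(y)\mid x]$. The following is a standard hypercontractive estimate.

**Lemma 3.** *There is $\alpha=\alpha(\delta)>0$ such that $\mathbb E_x(\mathcal Nf)(x)^2\le(\mathbb E_yf(y))^{1+\alpha}$ whenever $0\le f\le1$.*

**Proof of Lemma 3.** Choose $1<\theta<2$ with $(\theta-1)(1-\delta)^{2/\theta}\ge(1-\delta)^2$. This is possible because the inequality is strict at $\theta=2$.

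First let $n=1$. Write $f=f_0+f_1$, where $f_0$ is even and $f_1$ is odd under exchanging the symbols 0 and 1. Let $v=f_1(0)$. For both kinds of noise,

$$\|\mathcal Nf\|_2^2\le(\mathbb Ef)^2+(1-\delta)^2v^2,\qquad\|f_1\|_\theta^2\ge(1-\delta)^{2/\theta}v^2 .$$

The uniform convexity inequality for $L_\theta$ [BCL94] states that

$$\tfrac12\big(\|f_0+f_1\|_\theta^2+\|f_0-f_1\|_\theta^2\big)\ge\|f_0\|_\theta^2+(\theta-1)\|f_1\|_\theta^2 .$$

By symmetry its left side equals $\|f\|_\theta^2$, and $\|f_0\|_\theta\ge|\mathbb Ef|$. Hence $\|\mathcal Nf\|_2\le\|f\|_\theta$.

Since $\theta\le2$, Minkowski's inequality extends this to $n$ coordinates. For $0\le f\le1$ we have $\|f\|_\theta^2\le(\mathbb Ef)^{2/\theta}$, so we may take $\alpha=2/\theta-1$. $\square$

### B. Retrieval from a Sample of the Cells

Fix a table $T$ and a partition of its cells into *heavy* and *light* ones. For a pattern $x$, consider the retrieval algorithm controlled by an extra register in the state $\sum_y\sqrt{\Pr(y\mid x)}\,|y\rangle$.

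Let $\psi_s$ be the state just before call $s$, and let $\psi_{t+1}$ be the final state. Thus $\psi_{s+1}=U_sO_s\psi_s$, where $O_s$ is the call and $U_s$ does not depend on $T$. If $\Pi_c$ projects on address $c$, then $O_s\Pi_c$ depends on the table only through $T_c$.

For $s\le t$, let $\mathcal P_s=\{\Pi_c:c\text{ light}\}$. Let $\mathcal P_{t+1}$ consist of the single projector on the output $x$. Define

$$q_s=\big(\langle\psi_s|\Pi|\psi_s\rangle\big)_{\Pi\in\mathcal P_s},\qquad\beta_s(x)=\|q_s\|_2 .\tag{16}$$

For $s\le t$, $\beta_s(x)$ measures how strongly the cues of $x$ concentrate on a few light cells. The last value, $\beta_{t+1}(x)$, is the probability of recalling $x$.

**Algorithm 1: Sampled Retrieval**

*Given: a pattern $x$, and independent bits $\xi_{s,c},\xi'_{s,c}$ that each equal 1 with probability $p$.*

1. Let $\hat O_s=\sum_{c\text{ heavy}}O_s\Pi_c+\frac1p\sum_{c\text{ light}}\xi_{s,c}\,O_s\Pi_c$.
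2. Compute the vectors $\hat\psi_1=\psi_1$ and $\hat\psi_{s+1}=U_s\hat O_s\hat\psi_s$.
3. Compute $\hat\psi'_s$ in the same way from $\xi'$.
4. Output $\hat q_s=\big(\langle\hat\psi'_s|\Pi|\hat\psi_s\rangle\big)_{\Pi\in\mathcal P_s}$ for $s=1,\dots,t+1$.

This is a classical calculation. It reads only the heavy cells and the sampled cells, and these are the same for every $x$.

**Lemma 4.** *Let $\Gamma_s=\sum_{u<s}p^{u-s}\beta_u$. Then*

$$\mathbb E\,\hat q_s=q_s,\qquad\mathbb E\|\hat q_s\|_2^2\le(\beta_s+\Gamma_s)^2.\tag{17}$$

**Proof of Lemma 4.** The first identity follows from independence and $\mathbb E\hat O_s=O_s$.

Let $\mathcal D_s(X)=\sum_{\Pi\in\mathcal P_s}\Pi X\Pi$. This map does not increase the Frobenius norm $\|\cdot\|_F$, and $\|\mathcal D_s(|\psi_s\rangle\langle\psi_s|)\|_F=\beta_s$.

Let $X_s=\mathbb E|\hat\psi_s\rangle\langle\hat\psi_s|$. The variables $\xi_{s,c}/p$ are independent, with mean 1 and variance $1/p-1$. Therefore

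$$X_{s+1}=U_sO_s\Big(X_s+\big(\tfrac1p-1\big)\mathcal D_s(X_s)\Big)O_s^\dagger U_s^\dagger.\tag{18}$$

Put $e_s=\|X_s-|\psi_s\rangle\langle\psi_s|\|_F$. Then $e_1=0$, and Eq. 18 gives

$$e_{s+1}\le e_s+\big(\tfrac1p-1\big)(e_s+\beta_s)\le\frac{e_s+\beta_s}p .$$

Hence $e_s\le\Gamma_s$. Since $\hat\psi_s$ and $\hat\psi'_s$ are independent,

$$\mathbb E\|\hat q_s\|_2^2=\sum_{\Pi\in\mathcal P_s}\operatorname{tr}(\Pi X_s\Pi X_s)=\|\mathcal D_s(X_s)\|_F^2\le(\beta_s+\Gamma_s)^2.\qquad\square$$

### C. Capacity Analysis

**Proof of Theorem 4.** By averaging, we may fix all the randomness used to build the table. We may also assume $S\le m^2$. Set

$$\kappa=\frac{\min(\alpha,\delta)}8,\qquad\gamma=\frac\kappa{320},\qquad p=20\,(3m^{-\kappa})^{1/(t+1)},\qquad\tau_s=m^{-\kappa}\Big(\frac{20}p\Big)^s .$$

Then $\tau_{t+1}=1/3$. Since $t\le\gamma\log m$,

$$p\le40\,m^{-\kappa/(2t)}\le\tfrac12.\tag{19}$$

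For a given table, call a cell heavy if some call addresses it with probability above $m^{-1/2}$, on the cue of a fresh uniform pattern. At most $t\sqrt m$ cells are heavy.

Write $\Xi=(\xi,\xi')$. Let $Z$ list the addresses and contents of the heavy cells, and the contents of all cells sampled by $\Xi$. The heavy cells take $O(m^{3/4}\log^2m)$ bits, so

$$H(Z\mid\Xi)\le2tpSw+o(m).\tag{20}$$

Given $(Z,\Xi)$ and a pattern $x$, we run Alg. 1 and *accept* $x$ if $\|\hat q_s\|_2>\tau_s/2$ for some $s\le t+1$.

*Fresh patterns are rarely accepted.* Fix the table, and let $x$ be uniform and independent of $\Xi$. For $s\le t$, let $\mu_c$ be the probability that call $s$ addresses $c$ on the cue of $x$. Apply Lemma 3 to the probability of addressing $c$, viewed as a function of the cue. This gives

$$\mathbb E_x\beta_s^2\le\sum_{c\text{ light}}\mu_c^{1+\alpha}\le m^{-\alpha/2}\le m^{-4\kappa}.$$

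A uniform pattern can be guessed from its cue with probability at most $(1-\delta/2)^n\le m^{-\delta/2}$. So $\mathbb E_x\beta_{t+1}^2\le m^{-4\kappa}$ as well.

By Lemma 4, the triangle inequality in $L_2$ and $p\le1/2$,

$$\mathbb E_{x,\Xi}\|\hat q_s\|_2^2\le\Big(m^{-2\kappa}\sum_{u=1}^sp^{u-s}\Big)^2\le m^{-4\kappa}p^{-2s}.$$

By Markov's inequality, $x$ is accepted with probability at most

$$\sum_{s\ge1}4m^{-2\kappa}400^{-s}\le m^{-2\kappa}.\tag{21}$$

*Stored patterns are often accepted.* Since the memory recalls, $\beta_{t+1}(x^j)>1/3$ with probability at least $1/2$ over the patterns and $j$. Fix such an outcome, and let $s$ be the first index with $\beta_s>\tau_s$. Then

$$\Gamma_s\le\sum_{u<s}p^{u-s}\tau_u=\tau_s\sum_{u<s}20^{u-s}\le\frac{\beta_s}{19}.$$

Lemma 4 now gives

$$\mathbb E\|\hat q_s-q_s\|_2^2\le\big((20/19)^2-1\big)\beta_s^2<\beta_s^2/8 .$$

So, with probability at least $1/2$ over $\Xi$, we have $\|\hat q_s\|_2>\beta_s/2>\tau_s/2$. If $a_j$ denotes the probability that $x^j$ is accepted, it follows that

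$$\sum_ja_j\ge m/4.\tag{22}$$

*Counting information.* The quantity $I(x^j;Z\mid\Xi)$ is the relative entropy between the joint law of $x^j$ and $(Z,\Xi)$ and the product of their laws. The test accepts with probability $a_j$ under the former, and with probability at most $m^{-2\kappa}$ under the latter, by Eq. 21. Data processing gives

$$I(x^j;Z\mid\Xi)\ge2\kappa a_j\log m-1 .$$

The patterns are independent, so these quantities sum to at most $H(Z\mid\Xi)$. By Eq. 20 and Eq. 22, $2tpSw\ge\frac\kappa4m\log m$ for large $m$. Substituting Eq. 19,

$$Sw\ge\frac{\kappa\log m}{320\,t}\;m^{1+\kappa/(2t)}\ge m^{1+\gamma/t}.\qquad\square$$

**Observation 2.** *Fix $R>0$. A table memory that recalls $m=2^{Rn}$ random patterns under constant noise, using $m\cdot n^{O(1)}$ bits in cells of $n^{O(1)}$ bits, makes $\Omega(n/\log n)$ calls.*

## VII. COMPARISON TO PREVIOUS RESULTS

Quantum access to data structures was studied by Radhakrishnan, Sen and Venkatesh for membership with one-bit cells [RSV02]. Sen and Venkatesh treated predecessor search with calls restricted to an address-only form [SV01]. Andoni et al. use a reduction to one quantum query to bound classical near-neighbor search with two probes [ALRW17]. Hashemian proves a linear size bound for quantum near-neighbor sketches, and a query bound for scanning a given list of candidates [Has26].

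A memory can also be simulated by a two-party protocol with $O(t(w+\log S))$ qubits. This gives $t(w+\log S)=\Omega(\sqrt k)$ for intersection [Raz03]. Counting rounds gives $t^2(w+\log S)=\Omega(k)$ [YZ26]. For completion, it gives $t(w+\log S)=\Omega(n^{1-\epsilon})$ [She11, She22].

The last bound says nothing once a cell can hold a single pattern. Theorem 2 allows cells exponentially larger than that when the capacity is exponential, and it raises $n^{1-\epsilon}$ to $n$. At polynomial size, Theorem 1 removes the remaining factor $\sqrt{w+\log S}$ for intersection. For much larger $S$, the round bound can be the stronger one.

The classical counterparts of our results are as follows.

- Observation 1 and Theorem 2 correspond to the bounds of Pătraşcu [Pat11] and of Barkol and Rabani [BR02].
- Theorem 3 corresponds to the bound of Andoni, Indyk and Pătraşcu [AIP06].
- Theorem 4 corresponds to the bounds of Panigrahy, Talwar and Wieder [PTW10].

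Several of the classical bounds permit larger cells. We also do not obtain their refinement for nearly linear size when $n\gg\log m$ [PT06].

Our proofs draw on several earlier ideas. Lemma 1 applies the polynomial method [BBC+01] to cell sampling; polynomial extrapolation and cell sampling also appear together in [LWY18]. Lemma 2 combines the pattern matrix method [She11] with the hypercontractive approach to one-way communication [BRW08, BDKV26]. The overlapping pointers follow Nisan and Wigderson [NW94], and the embedding in Theorem 3 adapts that of [AIP06].

In Theorem 4, the separation of heavy cells and the use of hypercontractivity come from [PTW10]. Random sparsification of quantum queries was used by Bravyi et al. [BGGS21]. Lemma 4 connects the two by bounding the sampling error in terms of the address distributions of earlier calls.

## VIII. EXAMPLES

For $t=1$ and $S=10$, Eq. 4 reads

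$$\phi(10)=36\,\phi(0)-80\,\phi(1)+45\,\phi(2).$$

The acceptance probability of the intact memory is thus fixed by experiments that keep at most two cells, however the ten cells are entangled.

The table below lists some consequences of the theorems, for cells of $n^{O(1)}$ qubits. In the last row the cells are classical.

| Task | Capacity | Resource allowed | Lower bound |
|---|---|---|---|
| Intersection, $k\le m^{1/5}$ | $2^{Rn}$, fixed $0<R<1$ | $S=m^{O(1)}$ | $t=\Omega(\sqrt k)$ |
| Completion or correction | $2^{\sqrt n}$ | $t=O(1)$ | $S=2^{\Omega(n)}$ |
| Completion or correction | $2^{n^{0.01}}$ | $S=m^{O(1)}$ | $t=\Omega(n^{0.99})$ |
| Recall of random patterns | $2^{Rn}$ | $t=O(1)$ | $Sw=m^{1+\Omega(1)}$ |

The first row is tight by Grover search. The second is tight up to the constant in the exponent, by tabulating all answers.

## IX. CONCLUSIONS

For intersection with an arbitrary small set, the square-root speedup is the best possible at polynomial size, even with entangled storage. For completion and correction with at least $2^{n^{\Omega(1)}}$ patterns, quantum memories obey the classical bound $t\log2S=\Omega(n)$. For exponentially many random patterns, a classical table of nearly linear size needs $\Omega(n/\log n)$ quantum calls.

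These results do not determine the retrieval time at nearly linear size. There the known algorithms take time exponential in $n$, and our lower bounds are at most linear. A superlinear bound would be new even for classical memories. It also remains open whether Theorem 4 extends to entangled cells.
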